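\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\qout}{q_{\mathrm{out}}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\title{Molecular Noise in Biosensor Arrays: A Two-Thirds Law for Least Squares and an Estimator That Avoids It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how the error of a concentration estimate depends on the number $N$ of biosensors along a steady flow when the target molecules are discrete. The chamber is modelled by a chain of blocks, each with a bounded number of well-mixed compartments, and the observation time tends to infinity. The asymptotic variance of least squares is the sum of the limit for counting every incoming molecule and an excess. For biosensors that report the occupancy of $m$ Langmuir sites, with volumes and flows of order $m$, the molecular part of the excess has exact order $N^{-1}+(mN)^{-2/3}$ relative to the counting limit. Long arrays therefore do not obey the $1/N$ law. It is then shown that adding products of residuals from neighbouring biosensors reduces the excess to $O(1/N)$. This second result holds for every finite-state surface chemistry with detailed balance and every calibration curve with non-zero slope. As an example, it is applied to the ion channel switch biosensor.
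\end{abstract}

\section{Introduction}
The accuracy of an array of biosensors that share one fluid flow is hard to predict, for two reasons. The same molecules pass all the biosensors, so the errors are not independent. Also, a molecule that occupies a binding site lets the others pass, so the measurement makes the molecules interact. Abolfath-Beygi and Krishnamurthy \cite{AK} asked how the variance of the least squares estimate depends on the number $N$ of biosensors when each one takes up what it measures. With a deterministic concentration and additive noise, they found that a few biosensors can beat the $1/N$ law during start-up. This paper takes up their question for a molecular compartment model, in steady state and in the limit of a long observation time. The main results are the following.
\begin{enumerate}
\item The asymptotic variance of least squares is the variance of an ideal molecule counter plus an excess. For biosensors that report the occupancy of $m$ Langmuir sites, with volumes and flows of order $m$, Theorem~\ref{thm:ls} shows that the molecular part of the excess, divided by the counting limit, has order
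\[
N^{-1}+(mN)^{-2/3}.
\]
The upper and lower bounds are uniform in $N$ and $m$. For fixed $m$, the exponent $2/3$ persists for every transducer whose calibration curve has non-zero slope and curvature (Corollary~\ref{cor}).
\item The cause is anomalous dispersion. In the same Langmuir array, the time that a one-molecule perturbation takes to cross the chamber has variance of order $N+m^{-2/3}N^{4/3}$ (Theorem~\ref{thm:transit}). The linearized rate equations give order $N$. The geometry may change from block to block, and molecules may diffuse upstream and overtake one another.
\item The loss can be avoided. An explicit correction, built from the residuals of three consecutive biosensors, has excess $O(1/N)$ (Theorem~\ref{thm:corr}). This holds for any finite-state chemistry with detailed balance and any calibration curve with non-zero slope. It covers the eight-species ion channel biosensor of \cite{Cornell,AK} when the rate constants satisfy the two thermodynamic cycle conditions.
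\end{enumerate}

Depletion along arrays of reacting surfaces has been studied with deterministic models in \cite{AK,AKC,Edwards,ZE}. The study of molecular noise in concentration measurement goes back to Berg and Purcell \cite{BP}. Bialek and Setayeshgar \cite{BiS} treated rebinding by linearization, Kaizu et al.\ \cite{Kaizu} revised their formula for a single receptor, and Endres and Wingreen \cite{EW} showed that a single receptor can do better than time averaging. These four works concern diffusion without a flow.

The exponent $2/3$ is that of driven diffusive systems and the Kardar--Parisi--Zhang class \cite{BKS85,KPZ}. Bal\'azs and Sepp\"al\"ainen \cite{BaS} proved the corresponding variance bounds for the asymmetric simple exclusion process, and bounds uniform in a weak asymmetry are given in \cite{BQS}. Extensions include finite-range exclusion \cite{QV}, a class of zero range processes \cite{BKS}, interacting diffusions \cite{LNS} and lattice growth models \cite{growth}. None of these results covers the inhomogeneous open network considered here or addresses estimation.

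The upper bound in Theorem~\ref{thm:transit} comes from a monotonicity in the starting time of the perturbation. It closes an exact identity of Green--Kubo type and needs no invariance under spatial shifts. The lower bound follows the change-of-density scheme of \cite{CG,BaS}. The analysis of the corrected estimator is a higher-order Boltzmann--Gibbs argument in the spirit of \cite{LY,GJ}.

Sec.~\ref{sec:model} specifies the model. Sec.~\ref{sec:tracer} describes the transport of a perturbation, and Sec.~\ref{sec:est} states the results on estimation. Sec.~\ref{sec:ics} treats the ion channel biosensor. The proofs are in the appendices.

\section{Molecular model for the fluid flow}\label{sec:model}
The chamber is divided into finitely many well-mixed compartments. They are grouped along the flow into blocks $\Omega_1,\dots,\Omega_N$. Biosensor $i$ is in contact with one compartment $x_i\in\Omega_i$.

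\medskip\noindent{\bf Fluid flow dynamics:}
Compartment $x$ has volume $V_x$ and contains $n_x$ free target molecules. Advection and diffusion together carry a volume $q(x,y)\ge0$ per unit time from $x$ to $y$. The flows from the inlet and to the outlet are $\qin(x)$ and $\qout(x)$. The inlet concentration is $a>0$ molecules per unit volume, and molecules enter $x$ as a Poisson process of rate $a\qin(x)$. Each free molecule in $x$ jumps to $y$ at rate $q(x,y)/V_x$ and leaves the chamber at rate $\qout(x)/V_x$. The following is assumed, for a constant $C_0$ and an integer size parameter $m\ge1$.
\begin{enumerate}
\item[(1)] The fluid is incompressible: $\qin(x)+\sum_yq(y,x)=\qout(x)+\sum_yq(x,y)$ for every $x$. Flows connect only compartments in the same block or in adjacent blocks. The inflow enters $\Omega_1$, the outflow leaves $\Omega_N$, and $Q=\sum_x\qin(x)>0$.
\item[(2)] Each block has at most $C_0$ compartments and is strongly connected by its internal flows. All volumes and all non-zero flows lie in $[m/C_0,C_0m]$.
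\end{enumerate}
An upwind finite-volume discretization of the advection-diffusion equation of \cite{AK}, with a flux condition at the inlet and any fixed mesh, has this form. The blocks need not be equal.

\medskip\noindent{\bf Chemical dynamics:}
The biosensors are identical. Biosensor $i$ has a state $s_i$ in a finite set, and it holds $b(s_i)$ target molecules. A binding transition $s\to s'$, with $b(s')=b(s)+1$, occurs at rate $k(s,s')n_{x_i}/V_{x_i}$. Every other transition has $b(s')\in\{b(s),b(s)-1\}$ and a constant rate $r(s,s')$. All these transitions conserve $n_{x_i}+b(s_i)$. Let $\mathcal K$ and $\mathcal R$ be the Markov generators with rates $k(s,s')$ and $r(s,s')$. Detailed balance is assumed in the following form.
\begin{enumerate}
\item[(3)] There are positive weights $w(s)$ such that $\mathcal R+a\mathcal K$ is irreducible and reversible with respect to $\pi_a(s)\propto w(s)a^{b(s)}$.
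\end{enumerate}
A \emph{Langmuir biosensor} has $m$ sites, each with binding constant $k>0$ and release rate $r>0$. It satisfies (3), and under $\pi_a$ its sites are independently occupied with probability $p$. For this biosensor write
\begin{equation}\label{p}
p=p(a)=\frac{ka}{ka+r},\qquad \chi=p(1-p)=a\,p'(a),\qquad \theta=\frac1{ka+r}.
\end{equation}

The molecular state $\eta=(n,s)$ is an irreducible Markov chain, whose generator is denoted by $L$. Its stationary law is
\begin{equation}\label{nu}
\nu_a=\bigotimes_x\mathrm{Poisson}(aV_x)\otimes\bigotimes_{i=1}^N\pi_a .
\end{equation}
Indeed, the transport preserves $\nu_a$ by (1), and the reactions of each biosensor are reversible with respect to $\nu_a$ by (3). The chain is started from $\nu_a$, and expectation is written $\E$ or $\E_a$.

\medskip\noindent{\bf Aim:}
The concentration $a$ is to be estimated from observations during $[0,T]$. Let $\Pi_T$ be the number of molecules that enter in this time. An ideal counter at the inlet would report the actual concentration of the injected sample,
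\begin{equation}\label{Abar}
\bar A=\frac{\Pi_T}{QT},\qquad T\Var\bar A=\frac aQ .
\end{equation}
The law of the molecular history depends on $a$ only through the initial state and the arrivals, so its Fisher information is $QT/a+O(1)$. Thus $a/Q$ is the asymptotic Cram\'er--Rao limit even if every molecule is observed.

\medskip\noindent{\bf Measurement equation:}
With a transducer function $F$, biosensor $i$ reports
\begin{equation}\label{meas}
Y_i(t)=F(s_i(t))+\zeta_i(t).
\end{equation}
The noises $\zeta_i$ are centred stationary Ornstein--Uhlenbeck processes, independent of each other and of the molecules. Their covariance is $\sigma^2e^{-|t|/t_0}/(2t_0)$, where $\sigma\ge0$. The \emph{calibration curve} is the rational function $g(a)=\sum_s\pi_a(s)F(s)$. It is assumed throughout that $a$ is interior to a known compact interval $\Theta\subset(0,\infty)$ on which $g'\ne0$.

Positive constants $c$ and $C$ never depend on $N$, and $\asymp$ denotes upper and lower bounds with such constants. In Sec.~\ref{sec:tracer}, in Theorem~\ref{thm:ls} and in their proofs, the constants depend only on $C_0,k,r,a$. Elsewhere they may also depend on $m$, the chemistry, $F$ and the noise.

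\section{Transport of a perturbation through the array}\label{sec:tracer}
Correlations between biosensors are determined by the fate of one additional molecule. Its motion without binding is described first.

\subsection{The free motion}
Let $X_t$ be the position of a molecule that never binds. Its generator, and the associated quadratic form, are
\begin{align*}
\cA h(x)&=V_x^{-1}\Big[\sum_yq(x,y)\big(h(y)-h(x)\big)-\qout(x)h(x)\Big],\\
\Gamma h(x)&=V_x^{-1}\Big[\sum_yq(x,y)\big(h(y)-h(x)\big)^2+\qout(x)h(x)^2\Big].
\end{align*}
Note that $\Gamma h=\cA(h^2)-2h\cA h$. Let $\cG=(-\cA)^{-1}$, so that $\cG(x,y)$ is the mean time spent in $y$ starting from $x$. A start \emph{at the inlet} means that $X_0$ has law $\qin/Q$. Integrals along $X$ run until it leaves the chamber.

\begin{lemma}\label{lem:free}
Under assumptions (1) and (2), $\sum_x\qin(x)\cG(x,y)=V_y$ and $\cG(x,y)\le C$. If $0\le f\le1$ and $h=\cG f$, then $\sum_x\Gamma h(x)\le CN$. Moreover, for a start at the inlet,
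\begin{equation}\label{freevar}
\Var\int f(X_t)\,dt=\Var h(X_0)+\sum_x\frac{V_x}Q\,\Gamma h(x)\le CN .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:transit}.\end{proof}

In particular, for a start at the inlet,
\begin{equation}\label{Z}
f_0=\frac1N\sum_{i=1}^N\frac{\mathbf 1_{\{x_i\}}}{V_{x_i}}\quad\text{and}\quad Z=\int f_0(X_t)\,dt
\quad\text{satisfy}\quad \E Z=\frac1Q,\quad Q^2\Var Z\le\frac CN .
\end{equation}

\subsection{The tracer molecule}
In this subsection the biosensors are of Langmuir type. Let $u_j\in\{0,1\}$ be the occupancy of site $j$. The chain can be realized as follows. A free molecule in $x_i$ \emph{touches} each site of biosensor $i$ at rate $k/V_{x_i}$, and it binds if the site is vacant. Each site has a Poisson clock of rate $r$ and releases its occupant, if there is one, when the clock rings.

A \emph{tracer}, or second class particle, is an additional molecule that does not affect the other molecules, which are called the \emph{background}. It has an independent \emph{itinerary}, consisting of a free path $X$ marked with touches at the above rates. If the tracer touches site $j$ at time $t$, its itinerary is suspended and it is held at $j$ until the time
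\begin{equation}\label{rho}
\rho_j(t)=\inf\{t'\ge t:\ u_j(t')=1\text{ or the clock of }j\text{ rings at }t'\}.
\end{equation}
Here $u_j$ refers to the background. The tracer has three properties.
\begin{enumerate}
\item[(T1)] The background together with the tracer is a copy of the chain with one more molecule, driven by the same clocks. The only case to check is that of a background molecule which binds to the site holding the tracer. The tracer is then freed in the same compartment, so the combined state does not change, as is correct for an occupied site.
\item[(T2)] For a given itinerary and given clocks, the time at which the tracer leaves the chamber is non-decreasing in its starting time and non-increasing in the background occupancies. This is because it is a composition of time shifts and maps $\rho_j$, each of which has these properties.
\item[(T3)] For any initial state, the mean time for which the tracer is held on a given biosensor is at most $C$. Indeed, the mean number of touches of biosensor $i$ is at most $mk\max_x\cG(x,x_i)/V_{x_i}\le C$, and each hold ends at the next ring at the latest. Likewise, for fixed $N$, every moment of the time to leave is bounded uniformly in the initial state.
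\end{enumerate}
Let $\tau_x$ be the time to leave for a tracer that starts free in $x$, and let $\tau$ be that time for a start at the inlet. For any site $j$ of biosensor $i$, put
\begin{equation}\label{Delta}
\Delta_i=\E[\tau_{x_i}\mid u_j(0)=0]-\E\tau_{x_i}=-\frac{\Cov\big(b(s_i(0)),\tau_{x_i}\big)}{m(1-p)} .
\end{equation}
This is the delay caused by one vacancy next to the tracer. By (T1) and (T2), $\Delta_i\ge0$.

\begin{theorem}\label{thm:transit}
Consider an array of Langmuir biosensors under assumptions (1) and (2). For all $N\ge1$ and $m\ge1$,
\begin{equation}\label{transit}
\Var\tau\ \asymp\ N+\sum_{i=1}^N\Delta_i\ \asymp\ N+m^{-2/3}N^{4/3}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:transit}.\end{proof}

The linearized rate equations hold the tracer for independent exponential times of mean $\theta$. They give the variance formula (\ref{vartau}) below without the terms $\Delta_i$, and hence a variance of order $N$. The theorem shows that, for fixed $m$ and large $N$, the omitted terms have average size $N^{1/3}$.

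\section{Asymptotic analysis of the estimators of the concentration}\label{sec:est}
The steady-state form of the least squares estimator of \cite{AK} is
\begin{equation}\label{ls}
\hat A=\operatorname*{arg\,min}_{A\in\Theta}\ \sum_{i=1}^N\int_0^T\big(Y_i(t)-g(A)\big)^2dt .
\end{equation}
Estimators are compared with the ideal counter (\ref{Abar}) as follows.

\begin{definition}
An estimator $\check A$ has \emph{excess variance} $\cE(\check A)$ if, as $T\to\infty$ with the array fixed, $\sqrt T(\check A-\bar A,\ \bar A-a)$ converges in law to a pair of independent centred normal variables with variances $\cE(\check A)$ and $a/Q$.
\end{definition}

The asymptotic variance of $\sqrt T(\check A-a)$ is then $a/Q+\cE(\check A)$. If the quantity of interest is the actual concentration of the injected sample, then $\cE(\check A)$ is the entire asymptotic error variance.

\begin{theorem}\label{thm:ls}
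Consider an array of Langmuir biosensors under assumptions (1) and (2), with the occupancy readout $F=b/m$. Then
\begin{equation}\label{lsvar}
\cE(\hat A)=\frac{\sigma^2}{Ng'(a)^2}+\frac aQ\,\varepsilon_{N,m},\qquad
\varepsilon_{N,m}=Q^2\Var Z+\frac{2aQ}{N^2m\chi}\sum_{i=1}^N(\theta+\Delta_i),
\end{equation}
where $Z$ and $\Delta_i$ are defined in (\ref{Z}) and (\ref{Delta}). For all $N\ge1$ and $m\ge1$,
\begin{equation}\label{law}
\varepsilon_{N,m}\asymp\frac1N+\frac1{(mN)^{2/3}} .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:ls}.\end{proof}

The terms containing $\sigma^2$, $\Var Z$ and $\theta$ represent readout, transport and binding noise, and each is $O(1/N)$. The terms $\Delta_i$ come from the competition of molecules for sites. They dominate $\varepsilon_{N,m}$ once $N$ is large compared with $m^2$.

Least squares averages the signals and then inverts the calibration curve. The next estimator inverts the curve locally, to third order, before averaging. With the residuals $e_i(t)=Y_i(t)-g(\hat A)$, define
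\begin{equation}\label{corr}
\tilde A=\hat A+\frac1{NT}\sum_{i=1}^{N-2}\int_0^T\Big(c_2(\hat A)\,e_ie_{i+1}+c_3(\hat A)\,e_ie_{i+1}e_{i+2}\Big)dt .
\end{equation}
Here $c_l(A)$ is the $l$th Taylor coefficient of $g^{-1}$ at $g(A)$, that is,
\[
c_1=\frac1{g'},\qquad c_2=-\frac{g''}{2g'^3},\qquad c_3=\frac{3g''^2-g'g'''}{6g'^5}.
\]
Computing $\tilde A$ requires the calibration curve and no information about the flow.

\begin{theorem}\label{thm:corr}
Suppose that assumptions (1)--(3) hold and that $g'\ne0$ on $\Theta$. Then $\hat A$ and $\tilde A$ have excess variances with the following properties.

\noindent 1. The corrected estimator satisfies
\begin{equation}\label{corrvar}
\frac{\sigma^2}{Ng'(a)^2}\le\cE(\tilde A)\le\frac CN .
\end{equation}
2. There is a number $\kappa_N\ge0$, which does not depend on the transducer or the noise, such that
\begin{equation}\label{curv}
\Big|\,\cE(\hat A)^{1/2}-\Big|\frac{g''(a)}{2g'(a)}\Big|\,\kappa_N\Big|\le C\sqrt{\frac{\log(N+1)}N}.
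\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:corr}.\end{proof}

\begin{corollary}\label{cor}
Consider Langmuir biosensors with $m$ fixed, under assumptions (1) and (2), and any transducer with $g'\ne0$ on $\Theta$. If $g''(a)\ne0$, then for all large $N$,
\[
\cE(\hat A)\asymp N^{-2/3}\qquad\text{and}\qquad\cE(\tilde A)\le CN^{-1/3}\,\cE(\hat A).
\]
If $g''(a)=0$, then $\cE(\hat A)\le C\log(N+1)/N$.
\end{corollary}

To obtain the corollary, first apply (\ref{curv}) to the occupancy readout, for which $g''=p''<0$. Theorem~\ref{thm:ls} gives $\kappa_N\asymp N^{-1/3}$ for large $N$. Then apply (\ref{curv}) and (\ref{corrvar}) to the given transducer.

\section{Case-study: Ion channel biosensor}\label{sec:ics}
In the ion channel switch biosensor \cite{Cornell,AK}, the target $\mathsf a$ reacts with binding sites $\mathsf b$, mobile channels $\mathsf c$ and conducting dimers $\mathsf d$. Tethered channels are denoted by $\mathsf s$. The reactions, numbered $1$ to $7$ in this order, are
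\begin{gather*}
\mathsf{a+b\rightleftharpoons w},\qquad\mathsf{a+c\rightleftharpoons x},\qquad\mathsf{w+c\rightleftharpoons y},\qquad\mathsf{x+b\rightleftharpoons y},\\
\mathsf{c+s\rightleftharpoons d},\qquad\mathsf{a+d\rightleftharpoons z},\qquad\mathsf{x+s\rightleftharpoons z}.
\end{gather*}
Let all rate constants be positive, and let $K_l$ be the ratio of the forward to the backward constant of reaction $l$. Thermodynamic consistency requires
\begin{equation}\label{cycle}
K_1K_3=K_2K_4,\qquad K_5K_6=K_2K_7 .
\end{equation}

The state of a biosensor of area $\Sigma$ is the vector of copy numbers of the eight surface species, with fixed positive totals of sites, mobile channels and tethered channels. The kinetics are stochastic mass action, so a reaction between two surface species has its forward constant divided by $\Sigma$. The number $b$ of held molecules is the total count of $\mathsf w,\mathsf x,\mathsf y,\mathsf z$.

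Assign to the species $\mathsf b,\mathsf c,\mathsf s,\mathsf d,\mathsf w,\mathsf x,\mathsf y,\mathsf z$ the respective numbers
\[
\omega=1,\ 1,\ 1,\ K_5,\ K_1,\ K_2,\ K_1K_3,\ K_5K_6 .
\]
Let $w(s)$ be the product over the species of $(\Sigma\omega)^n/n!$, where $n$ is the copy number. Reactions $1,2,3,5,6$ are balanced by this choice, and reactions $4$ and $7$ are balanced by (\ref{cycle}). Every state communicates with the fully dissociated state. Hence assumption (3) holds.

The transducer $F$ counts the dimers. Its calibration curve has a positive limit as $a\to0$. It tends to zero as $a\to\infty$, because a state containing a dimer can bind another molecule and so does not maximize $b$. The rational function $g$ is therefore not constant, and $g'$ has finitely many zeros. Theorem~\ref{thm:corr} applies on every compact interval $\Theta$ that avoids them.

The conclusions, and their limits, are as follows.
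\begin{enumerate}
\item Under (\ref{cycle}), and away from the zeros of $g'$, an array of ion channel biosensors with the estimator (\ref{corr}) reaches the counting limit up to $O(1/N)$, at any fixed level of readout noise.
\item The two-thirds law for least squares is proved only for Langmuir binding. For the ion channel biosensor, (\ref{curv}) holds but the order of $\kappa_N$ is not determined. Nor is it shown that $1/N$ is the smallest excess over all estimators.
\item For Langmuir binding, the two terms of (\ref{law}) cross at $N=m^2$. The effect therefore concerns long arrays of small biosensors with few sites each.
\end{enumerate}

\appendix
\section{Proofs of Lemma~\ref{lem:free} and Theorem~\ref{thm:transit}}\label{app:transit}

{\bf Proof of Lemma~\ref{lem:free}:}
By (1), the net flow from each block to the next is $Q$. By (2), the outlet can therefore be reached from every compartment, and $\cG$ exists. Assumption (1) also gives, for every function $h$,
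\begin{equation}\label{balance}
\sum_xV_x\,(-\cA h)(x)=\sum_x\qin(x)h(x).
\end{equation}
Taking $h=\cG(\cdot,y)$ proves the first claim. A molecule from the inlet must visit the block of $y$, and it then reaches $y$ with probability at least $c$. Hence $c\,\cG(y,y)\le V_y/Q\le C$, and $\cG(x,y)\le\cG(y,y)\le C$.

Now let $h=\cG f$ and $\Lambda=\sum_x\Gamma h(x)$. For a given $i$, put $S=\Omega_i\cup\dots\cup\Omega_N$ and $\Phi_i=Q^{-1}\sum_{x\in S}V_xf(x)$. Summing $-V_x\cA h(x)=V_xf(x)$ over $S$ and using (1) gives
\[
\sum_{x\in S}\qin(x)h(x)+\sum_{x\in S,\ y\notin S}\big[q(y,x)h(x)-q(x,y)h(y)\big]=Q\Phi_i .
\]
The left side involves only values of $h$ on $\Omega_{i-1}\cup\Omega_i$, where $\Omega_0=\emptyset$. Its coefficients add up to $Q$, and their absolute values add up to at most $CQ$. For $x\in\Omega_i$, it follows that $|h(x)-\Phi_i|$ is at most $C$ times the oscillation of $h$ on $\Omega_{i-1}\cup\Omega_i$.

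Let $\Phi$ be the function equal to $\Phi_i$ on $\Omega_i$, and let $\bar h=h-\Phi$. By the last bound and (2), $\sum_x\bar h(x)^2\le C\Lambda$. Since $|\Phi_i-\Phi_{i+1}|\le C$ and $\Phi_N\le C$, we have $\Gamma\Phi\le C$ and $|\cA\bar h|\le C$. Applying (\ref{balance}) to $\bar h^2$ gives
\[
\sum_xV_x\,\Gamma\bar h(x)\le-2\sum_xV_x\,\bar h(x)\cA\bar h(x)\le Cm\sqrt{N\Lambda}.
\]
Thus $\Lambda\le CN+C\sqrt{N\Lambda}$, and so $\Lambda\le CN$.

The equality in (\ref{freevar}) is the variance formula for the martingale $h(X_t)+\int_0^tf(X_{t'})\,dt'$, with $h=0$ after leaving. Finally, $\Var h(X_0)$ is at most the squared oscillation of $h$ on $\Omega_1$, which is at most $C\Lambda$. \qed

\medskip\noindent{\bf An exact formula for the variance:}
Write $\E^j$ for expectation given $u_j(0)=0$. Let $\tau_j$ be the time to leave for a tracer that starts held at the vacant site $j$. Put
\[
f_b=\frac{Nm\chi}{a}f_0,\qquad h=\cG(1+f_b),\qquad v(x)=\Var\tau_x .
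\]
Note that $0\le f_b\le C$. Let $\Delta$ be the function equal to $\Delta_i$ at $x_i$ and zero elsewhere.

\begin{lemma}\label{lem:id}
For every compartment $x$ and every site $j$ of biosensor $i$,
\begin{equation}\label{id}
\E\tau_x=h(x),\qquad \E^j\tau_j=h(x_i)+\theta+\Delta_i,\qquad v=\cG\big[\Gamma h+2f_b(\theta+\Delta)\big].
\end{equation}
\end{lemma}

\begin{proof}
For $l=0,1,2$, let $\Psi^l_x(\eta)$ and $\Psi^l_j(\eta)$ be the $l$th moments of $\tau_x$ and $\tau_j$ given the initial background $\eta$. They are bounded by (T3). Write $\eta+x$ and $\eta+j$ for $\eta$ with a molecule added in $x$ or on $j$. Let $M(t)$ be the total number of molecules in the chamber. By (T1),
\[
\PP(\tau_x>t\mid\eta)=\E[M(t)\mid\eta+x]-\E[M(t)\mid\eta],
\]
and similarly for $\tau_j$. Adding two molecules in either order therefore gives, for $u_j=0$ and $l=1,2$,
\begin{equation}\label{sym}
\Psi^l_x(\eta)+\Psi^l_j(\eta+x)=\Psi^l_j(\eta)+\Psi^l_x(\eta+j).
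\end{equation}

Let $x=x_i$, and let $L^{j}$ be the generator without the reactions of site $j$. The backward equation for a held tracer is
\[
-l\Psi_j^{l-1}=L^j\Psi_j^l+r\big(\Psi^l_x-\Psi^l_j\big)+\frac{kn_x}{V_x}\big(\Psi^l_x(\eta-x+j)-\Psi^l_j(\eta)\big).
\]
Apply $\E^j$. The first term on the right vanishes, because $L^j$ preserves $\nu_a(\cdot\mid u_j=0)$. Since $n_x$ is Poisson, the last term has mean $ka\,\E^j[\Psi^l_x(\eta+j)-\Psi^l_j(\eta+x)]$. By (\ref{sym}), this equals $ka\,\E^j[\Psi^l_x-\Psi^l_j]$. Hence
\begin{equation}\label{held}
\E^j\big[\Psi_j^l-\Psi_x^l\big]=l\theta\,\E^j\Psi_j^{l-1}.
\end{equation}

For any compartment $x$, the backward equation for a free tracer is
\[
-l\Psi^{l-1}_x=L\Psi^l_x+(\cA\Psi^l_\cdot)(x)+\frac k{V_x}\sum_{j\text{ in }x}(1-u_j)\big(\Psi^l_j-\Psi^l_x\big).
\]
Put $h_l(x)=\E\Psi^l_x$. Take expectations, and use (\ref{held}) and $k\theta(1-p)=\chi/a$, to obtain
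\[
-\cA h_l(x)=l\,h_{l-1}(x)+l\,f_b(x)\,\E^j\Psi_j^{l-1}.
\]
Here $j$ is any site in $x$, and the last term is absent if $x$ has no sites. The case $l=1$ gives $h_1=h$. Then (\ref{held}) and (\ref{Delta}) give the second formula in (\ref{id}). The case $l=2$ now reads
\[
-\cA h_2=2(1+f_b)h+2f_b(\theta+\Delta).
\]
Subtracting $-\cA(h^2)=2(1+f_b)h-\Gamma h$ gives the third formula.
\end{proof}

For a start at the inlet, Lemmas~\ref{lem:free} and~\ref{lem:id} yield
\begin{align}
\mu(a):=\E_a\tau&=\frac1Q\Big(\sum_xV_x+Nm\,p'(a)\Big)=\frac1Q\frac{d}{da}\E_aM,\label{mu}\\
\Var\tau&=\Var\int(1+f_b)(X_t)\,dt+\frac{2m\chi}{aQ}\sum_{i=1}^N(\theta+\Delta_i).\label{vartau}
\end{align}
The first term in (\ref{vartau}) is at most $CN$, while $Q\asymp m$ and $\Delta_i\ge0$. This proves the first relation in (\ref{transit}).

\medskip\noindent{\bf The upper bound:}
The identity (\ref{id}) is closed by the following estimate.

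\begin{lemma}\label{lem:key}
For every $i$, $\Delta_i\le Cm^{-1/2}v(x_i)^{1/4}$.
\end{lemma}

\begin{proof}
Put $U(t)=b(s_i(t))-mp$. For $R>0$, let $U^*=\max_{0\le t\le R}|\int_0^tU|$. We first show that
\begin{equation}\label{max}
\E(U^*)^2\le CmR ,
\end{equation}
by the device of Garsia used in \cite{Rio}. Let $S_\pm(t)=\max_{t\le t'\le R}\big(\pm\int_t^{t'}U\big)$. These functions are Lipschitz and non-negative, they vanish at $R$, and $S_\pm'=\mp U$ almost everywhere on $\{S_\pm>0\}$. Hence
\[
S_\pm(0)^2=\pm2\int_0^RU(t)S_\pm(t)\,dt .
\]
For each site $j$ of biosensor $i$,
\[
\E\big[(u_j(t)-p)S_\pm(t)\big]=\chi\Big(\E[S_\pm(t)\mid u_j(t)=1]-\E[S_\pm(t)\mid u_j(t)=0]\Big).
\]
By (\ref{nu}) and (T1), the two conditioned evolutions after time $t$ differ by a tracer. The tracer changes $S_\pm(t)$ by at most the time for which it is held on biosensor $i$. By (T3), $|\E[U(t)S_\pm(t)]|\le Cm$, and (\ref{max}) follows.

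Next, use a single itinerary from $x_i$ for all starting times. Let $\lambda(t)$ be the time at which the tracer leaves when it is started at time $t$. By (T2), $\lambda$ is non-decreasing. By stationarity, $(U(t),\lambda(t)-t)$ has the law of $(U(0),\tau_{x_i})$. Since $\E U(t)=0$,
\[
R\Cov(U(0),\tau_{x_i})=\E\Big[\big(\lambda(0)-h(x_i)\big)\int_0^RU(t)\,dt\Big]+\E\int_0^RU(t)\big(\lambda(t)-\lambda(0)\big)dt .
\]
By the second mean value theorem, the last integral is at most $2U^*(\lambda(R)-\lambda(0))$ in absolute value. Choose $R=v(x_i)^{1/2}$. Then $\|\lambda(0)-h(x_i)\|_2=R$ and $\|\lambda(R)-\lambda(0)\|_2\le3R$. The Cauchy--Schwarz inequality and (\ref{max}) give
\[
|\Cov(U(0),\tau_{x_i})|\le7\|U^*\|_2\le Cm^{1/2}v(x_i)^{1/4}.
\]
The lemma now follows from (\ref{Delta}).
\end{proof}

Let $v^*=\max_xv(x)$, which is finite by (T3). Lemmas~\ref{lem:free}, \ref{lem:id} and~\ref{lem:key} give
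\[
v^*\le CN+C\sum_i\Delta_i\le CN+CNm^{-1/2}(v^*)^{1/4}.
\]
By Young's inequality, the last term is at most $v^*/2+Cm^{-2/3}N^{4/3}$. Therefore $v^*$ and $\sum_i\Delta_i$ are both at most $C(N+m^{-2/3}N^{4/3})$. This is the upper bound in (\ref{transit}). All constants so far are uniform over concentrations in $[a,a+1]$.

\medskip\noindent{\bf The lower bound:}
By (\ref{vartau}), $\Var\tau\ge cN$. It therefore suffices to treat $N\ge N_0m^2$ for a large constant $N_0$. Put
\[
\ell=m^{-1/3}N^{2/3},\qquad\epsilon=\ell/N=(mN)^{-1/3},\qquad R=C_1\ell,\qquad\mu=\mu(a).
\]
The constant $C_1$ is chosen below. After that, $N_0$ is chosen so that $R\le\mu$, which is possible because $\mu\ge cN$. Since $N\le\ell^2$, the upper bound gives $\Var_{a+\epsilon}\tau\le C\ell^2$.

Start the chamber empty at a time $-t_1<-\mu$, and let the inlet concentration at time $-t$ be $\alpha(t)$. Let $P_\alpha(t)$ be the probability that a tracer injected at time $-t$ is still inside at time $0$. By (T1) and (T2), $P_\alpha(t)$ does not increase when $\alpha$ increases. For $\alpha\le\beta$ and $\alpha_z=\alpha+z(\beta-\alpha)$, the derivative formula for Poisson processes \cite[Ch.~19]{LP} and (T1) give
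\[
\frac d{dz}\E_{\alpha_z}M(0)=Q\int_0^{t_1}(\beta-\alpha)(t)\,P_{\alpha_z}(t)\,dt .
\]
Consequently,
\begin{equation}\label{concave}
\E_\beta M(0)-\E_\alpha M(0)\ge Q\int_0^{t_1}(\beta-\alpha)(t)\,P_\beta(t)\,dt .
\end{equation}

From now on let $\alpha=a+\epsilon\mathbf 1_{[\mu-R,\mu]}$. Add the inequalities (\ref{concave}) for the pairs $(a,\alpha)$ and $(\alpha,a+\epsilon)$, discard the range $t>\mu$, and let $t_1\to\infty$. For a constant input, the state converges in total variation to the stationary law. It is dominated by a stationary copy, so its mean converges too. In view of (\ref{mu}), the limit is
\begin{equation}\label{two}
\frac1\epsilon\int_a^{a+\epsilon}\mu(a')\,da'\ \ge\ \int_{\mu-R}^\mu P_\alpha(t)\,dt+\int_0^{\mu-R}\PP_{a+\epsilon}(\tau>t)\,dt ,
\end{equation}
where $P_\alpha$ now refers to a chamber with law $\nu_a$ at time $-\mu$.

By (\ref{p}) and (\ref{mu}), $-CN\le\mu'\le-cN$ on $[a,a+1]$. The left side of (\ref{two}) is thus at most $\mu-c_0\ell$ for some constant $c_0>0$. Also, $\mu(a+\epsilon)\ge\mu-R/2$ if $C_1$ is large. Using $(y-R/2)_+\le y^2/(2R)$, we get
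\[
\E_{a+\epsilon}(\mu-R-\tau)_+\le\frac{\Var_{a+\epsilon}\tau}{2R}\le\frac{C\ell}{C_1}\le\frac{c_0\ell}2
\]
for a large $C_1$, which is now fixed. The last integral in (\ref{two}) equals $\mu-R-\E_{a+\epsilon}(\mu-R-\tau)_+$. Hence
\[
\int_{\mu-R}^\mu\big(1-P_\alpha(t)\big)dt\ge\frac{c_0\ell}2 .
\]

The likelihood ratio of the arrivals under $\alpha$, relative to those under $a$, has second moment $\exp(QR\epsilon^2/a)$. This is bounded, because $m\ell\epsilon^2=1$. By the Cauchy--Schwarz inequality, $1-P_\alpha(t)\le C\,\PP_a(\tau\le t)^{1/2}$. A second application gives
\[
\Big(\frac{c_0\ell}2\Big)^2\le CR\int_{\mu-R}^\mu\PP_a(\tau\le t)\,dt\le CR\,\E_a(\mu-\tau)_+ .
\]
Thus $\E_a|\tau-\mu|\ge c\ell$ and $\Var\tau\ge c\ell^2$. This completes the proof of Theorem~\ref{thm:transit}. \qed

\section{Proof of Theorem~\ref{thm:ls} on the least squares estimator}\label{app:ls}

{\bf Time averages:}
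This part holds for any chemistry that satisfies (3). Put $\nabla_x\varphi(\eta)=\varphi(\eta+x)-\varphi(\eta)$. Let $L_i$ be the reaction generator of biosensor $i$, and let $\cD_i$ be its Dirichlet form under $\nu_a$. The Dirichlet form of $L$ is
\[
\cD(\varphi)=\frac a2\sum_{x,y}q(x,y)\E(\nabla_x\varphi-\nabla_y\varphi)^2+\frac a2\sum_x(\qin+\qout)(x)\E(\nabla_x\varphi)^2+\sum_i\cD_i(\varphi).
\]

\begin{lemma}\label{lem:clt}
Let $W$ be a centred square-integrable function of $(\eta,\zeta)$. The pair
\[
\Big(T^{-1/2}\int_0^TW\,dt,\ \sqrt T(\bar A-a)\Big)
\]
converges in law, and with its second moments, to a centred normal vector. The first limiting variance is
\[
\nn W^2:=2\int_0^\infty\E[W(0)W(t)]\,dt ,
\]
and $\nn\cdot$ is a seminorm. The limiting covariance is $(a/Q)\,\partial_{a'}\E_{a'}W|_{a'=a}$.

If $W$ depends only on $\eta$, and $|\E[W\varphi]|\le J\,\cD(\varphi)^{1/2}$ for every $\varphi\in L^2(\nu_a)$ with $\cD(\varphi)<\infty$, then $\nn W^2\le2J^2$.
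\end{lemma}

\begin{proof}
Fix the array. Following a path to the outlet bounds each $\E(\nabla_x\varphi)^2$ by a multiple of $\cD(\varphi)$. The mean square change of $\varphi$ under a transition of $s_i$, with $n$ held fixed, is bounded by a multiple of $\cD_i(\varphi)+\E(\nabla_{x_i}\varphi)^2$. The Poincar\'e inequality for the product measure (\ref{nu}) therefore bounds $\Var\varphi$ by a multiple of $\cD(\varphi)$. So the semigroup of $\eta$, and hence that of $(\eta,\zeta)$, decays exponentially on centred functions in $L^2$.

It follows that the Poisson equation for $W$ has a solution $\varphi\in L^2$, and that
\[
\int_0^TW\,dt=\varphi(0)-\varphi(T)+\mathcal M_T .
\]
Here $\varphi(t)$ is the value of $\varphi$ along the process, and $\mathcal M$ is a square-integrable martingale with stationary ergodic increments. The process $\Pi_T-aQT$ is another such martingale. The martingale central limit theorem gives the convergence and the formula for the variance; see \cite[Ch.~2]{KLO}.

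The function $W-\E[W\mid\eta]$ is uncorrelated with the whole molecular history. For the remaining claims we may thus take $W=W(\eta)$, so that $-L\varphi=W$. The common jumps of $\mathcal M$ and $\Pi$ give the limiting covariance $(a/Q)\sum_x\qin(x)\E\nabla_x\varphi$. The generator at concentration $a'$ is $L+(a'-a)\sum_x\qin(x)\nabla_x$, and it preserves $\nu_{a'}$. Hence
\[
\E_{a'}W=(a'-a)\sum_x\qin(x)\,\E_{a'}\nabla_x\varphi .
\]
These expectations converge absolutely and are continuous in $a'$, since the rates grow linearly and $d\nu_{a'}/d\nu_a$ has all moments. Dividing by $a'-a$ and letting $a'\to a$ proves the covariance formula.

Finally, $\frac12\nn W^2=\E[W\varphi]=\cD(\varphi)$, which gives the last claim.
\end{proof}

Suppose that an estimator satisfies
\begin{equation}\label{lin}
\check A-a=\frac1T\int_0^TW\,dt+o_P(T^{-1/2}),\qquad \E_aW=0,\qquad\partial_{a'}\E_{a'}W|_{a'=a}=1 .
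\end{equation}
Then the covariance in Lemma~\ref{lem:clt} equals the variance $a/Q$ of the second component. So $\check A$ has an excess variance, and $\cE(\check A)=\nn W^2-a/Q$.

With probability tending to one, $\hat A$ is $g^{-1}$ of the average of the signals. By the delta method, it satisfies (\ref{lin}) with
\begin{equation}\label{Wls}
W=\frac1{Ng'(a)}\sum_{i=1}^N\big(Y_i-g(a)\big).
\end{equation}

\medskip\noindent{\bf The Langmuir array:}
Here $g=p$ and $g'=\chi/a$. The readout noise contributes $\sigma^2/(Ng'(a)^2)$ to $\nn W^2$. The rest of $W$ is $a(B-Nmp)/(Nm\chi)$, where $B=\sum_ju_j$.

By (\ref{nu}) and (T1), $\Cov(u_j(0),B(t))$ is $\chi$ times the probability that a tracer which starts held at $j$ is held somewhere at time $t$. For a site $j$ of biosensor $i$, that tracer spends a mean time $(\cG1)(x_i)$ free. By Lemma~\ref{lem:id}, it spends a mean time $(\cG f_b)(x_i)+\theta+\Delta_i$ held. Therefore
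\[
\nn{B-Nmp}^2=2m\chi\sum_i(\cG f_b)(x_i)+2m\chi\sum_i(\theta+\Delta_i).
\]
By Lemma~\ref{lem:free}, $\E Z^2=2Q^{-1}\sum_xV_xf_0(x)(\cG f_0)(x)$. The first term on the right is thus $aQ(Nm\chi/a)^2\E Z^2$. Since $\E Z=1/Q$, we obtain
\[
\nn W^2=\frac{\sigma^2}{Ng'(a)^2}+\frac aQ+aQ\Var Z+\frac{2a^2}{N^2m\chi}\sum_i(\theta+\Delta_i).
\]
This is (\ref{lsvar}). By (\ref{Z}) and $Q\asymp m$, we have $\varepsilon_{N,m}\asymp N^{-2}(N+\sum_i\Delta_i)$. Theorem~\ref{thm:transit} now gives (\ref{law}). \qed

\section{Proof of Theorem~\ref{thm:corr}}\label{app:corr}
For $1\le j\le N$, write $\delta_j=n_{x_j}/V_{x_j}-a$ and $\nabla_j=\nabla_{x_j}$. Set $\nabla_j=0$ for all other integers $j$. The Poisson law gives
\begin{equation}\label{ibp}
\E[\delta_j\psi]=a\,\E[\nabla_j\psi].
\end{equation}
Consecutive compartments $x_j$ and $x_{j+1}$ are joined by a path of bounded length inside their two blocks. Likewise, $x_1$ is joined to the inlet and $x_N$ to the outlet. Hence
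\begin{equation}\label{dj}
\sum_{j\in\mathbb Z}d_j(\varphi)\le C\cD(\varphi),\qquad d_j(\varphi):=\E(\nabla_{j+1}\varphi-\nabla_j\varphi)^2+\cD_j(\varphi),
\end{equation}
where $\cD_j=0$ outside $1\le j\le N$. Throughout, $\varphi\in L^2(\nu_a)$ and $\cD(\varphi)<\infty$.

\medskip\noindent{\bf Replacing surface variables by concentrations:}
Fix $i\le N-5$. Write $\psi\sim\psi'$ if $\psi$ and $\psi'$ have the same mean under every $\nu_{a'}$, and
\[
\big(\E[(\psi-\psi')\varphi]\big)^2\le C\sum_{j=i}^{i+5}d_j(\varphi)\qquad\text{for all }\varphi .
\]
Suppose that $\psi_i\sim\psi_i'$ for each such $i$. Then (\ref{dj}), the Cauchy--Schwarz inequality and Lemma~\ref{lem:clt} give
\begin{equation}\label{neg}
\nn{\textstyle\sum_i(\psi_i-\psi_i')}\le C\sqrt N .
\end{equation}

Two rules are needed. In both, the indices $j,j'$ lie in $\{i,\dots,i+5\}$, and $\Xi$ is a product of a bounded function of the biosensor states and at most two of the $\delta$'s.

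First, if $\Xi$ does not depend on $n_{x_j}$ or $n_{x_{j'}}$, then (\ref{ibp}) gives
\begin{equation}\label{rule1}
\Xi\,\delta_j\sim\Xi\,\delta_{j'} .
\end{equation}

Second, let $H$ be a function of the state of one biosensor, with mean $\pi_aH$. Solve $-(\mathcal R+a\mathcal K)\phi=H-\pi_aH$, and put $H^\sharp=\mathcal K\phi$. If $\Xi$ does not depend on $s_j$ or $n_{x_j}$, then
\begin{equation}\label{rule2}
\Xi\,H(s_j)\sim\Xi\,\pi_aH+\Xi\,\delta_jH^\sharp(s_j).
\end{equation}
Indeed, the left side minus the right side is $-L_j(\Xi\phi(s_j))$. The generator $L_j$ is reversible for every $\nu_{a'}$, so this difference has mean zero under each of them. Its inner product with $\varphi$ is at most $\cD_j(\Xi\phi(s_j))^{1/2}\cD_j(\varphi)^{1/2}\le C\cD_j(\varphi)^{1/2}$ in absolute value.

\begin{lemma}\label{lem:red}
Let $\psi_i=\psi(s_i,s_{i+1},s_{i+2})$ for a fixed function $\psi$. Let $\gamma_l$ be the $l$th Taylor coefficient of $a'\mapsto\E_{a'}\psi_i$ at $a$. There is a fixed function $\xi$ such that $\xi_i=\xi(s_i,s_{i+1},s_{i+2})$ is centred under $\nu_a$ and
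\[
\psi_i\sim\gamma_0+\gamma_1\delta_{i+3}+\gamma_2\delta_{i+3}\delta_{i+4}+(\gamma_3+\xi_i)\,\delta_{i+3}\delta_{i+4}\delta_{i+5}.
\]
\end{lemma}

\begin{proof}
Write $\psi_i$ as a sum of products of functions of single biosensors. Consider a term that is such a product multiplied by the $l$ factors $\delta_{i+3}\cdots\delta_{i+2+l}$. If $l\le2$ and a biosensor factor remains, apply (\ref{rule2}) to that factor. Then use (\ref{rule1}) to move the new $\delta_j$ to the index $i+3+l$. Each resulting term has one biosensor factor fewer or one factor $\delta$ more. The procedure therefore stops, and biosensor factors survive only in terms with $l=3$.

This gives the stated form with some coefficients. Under $\nu_{a'}$, the $\delta_j$ are independent with mean $a'-a$, and $\E_{a'}\xi_i=O(a'-a)$. Taking means identifies the coefficients.
\end{proof}

\noindent{\bf The terms of high order:}
The two cubic expressions in Lemma~\ref{lem:red} are estimated as follows.

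\begin{lemma}\label{lem:high}
With sums over $1\le i\le N-5$,
\[
\nn{\textstyle\sum_i\xi_i\,\delta_{i+3}\delta_{i+4}\delta_{i+5}}^2\le CN,\qquad
\nn{\textstyle\sum_i\delta_{i+3}\delta_{i+4}\delta_{i+5}}^2\le CN\log(N+1).
\]
\end{lemma}

\begin{proof}
For a square-integrable function $\psi$ of $n$, Bessel's inequality for the second Poisson chaos \cite[Ch.~18]{LP} states that
\[
\frac12\sum_{x,y}a^2V_xV_y\,(\E\nabla_x\nabla_y\psi)^2\le\E\psi^2 .
\]
For a general $\psi\in L^2(\nu_a)$, apply this to $\E[\psi\mid n]$ and to each $\E[\xi_i\psi\mid n]$. The $\xi_i$ are bounded and independent of $n$, and they are orthogonal within each residue class of $i$ modulo $3$. So $\sum_i\E[\xi_i\psi\mid n]^2\le C\,\E[\psi^2\mid n]$, and
\begin{equation}\label{bessel}
\sum_{j,j'}\big(\E\nabla_j\nabla_{j'}\psi\big)^2+\sum_{i,j,j'}\big(\E[\xi_i\nabla_j\nabla_{j'}\psi]\big)^2\le C\,\E\psi^2 .
\end{equation}

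We also use the standard effective resistance bounds for lattices \cite[Ch.~2]{LyP}. If a function $G$ on $\mathbb Z^3$ has finite support, then $\max G^2$ is at most $C$ times the sum of its squared differences over all edges. If $G$ is defined on $\mathbb Z^2$ and vanishes outside $[1,N]^2$, the same holds with $C\log(N+1)$ in place of $C$.

Apply the first bound to the symmetric function $G_i(j_1,j_2,j_3)=\E[\xi_i\nabla_{j_1}\nabla_{j_2}\nabla_{j_3}\varphi]$. Sum over $i$, and use (\ref{bessel}) with $\psi=(\nabla_{j_1+1}-\nabla_{j_1})\varphi$. This gives
\[
\sum_i\max G_i^2\le C\sum_{j_1}d_{j_1}(\varphi)\le C\cD(\varphi).
\]
By (\ref{ibp}), $\E[\xi_i\delta_{i+3}\delta_{i+4}\delta_{i+5}\varphi]=a^3G_i(i+3,i+4,i+5)$. The sum of these terms is at most $C\sqrt{N\cD(\varphi)}$ in absolute value. Lemma~\ref{lem:clt} gives the first claim.

For the second claim, use $G_i(j_1,j_2)=\E[\nabla_{j_1}\nabla_{j_2}\nabla_{i+5}\varphi]$. The two-dimensional bound and the first sum in (\ref{bessel}) give $\sum_i\max G_i^2\le C\log(N+1)\cD(\varphi)$. The conclusion follows as before.
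\end{proof}

\noindent{\bf Terms at the ends of the array:}
Telescoping in (\ref{dj}) gives $\E(\nabla_j\varphi)^2\le CN\cD(\varphi)$. Consider a product of one, two or three $\delta$'s with distinct indices. By (\ref{ibp}) and Lemma~\ref{lem:clt}, its seminorm is at most $C\sqrt N$. The same holds for such a product of the variables $\bar F_j=F(s_j)-g(a)$, after one use of the identity that proves (\ref{rule2}). A bounded number of these products can therefore be added to or removed from any sum below, at a cost of $C\sqrt N$ in seminorm.

\medskip\noindent{\bf The linear term:}
We claim that
\begin{equation}\label{linear}
\lim_{T\to\infty}T\,\E\Big(\frac1{NT}\sum_{i=1}^N\int_0^T\delta_i\,dt-(\bar A-a)\Big)^2=aQ\Var Z\le\frac CN .
\end{equation}
Let $h_0=\cG f_0$ and $H_0=\sum_xh_0(x)n_x+\sum_ih_0(x_i)b(s_i)$. The reactions do not change $H_0$. By (\ref{Z}),
\[
LH_0=a-\sum_xf_0(x)n_x=-\frac1N\sum_i\delta_i .
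\]
Hence $N^{-1}\sum_i\int_0^T\delta_i\,dt-(\Pi_T-aQT)/Q$ is the sum of $H_0(0)-H_0(T)$ and a martingale. The martingale jumps by $h_0(x)-1/Q$ at an arrival in $x$, by $h_0(y)-h_0(x)$ at a move from $x$ to $y$, and by $-h_0(x)$ at an exit from $x$. Its variance per unit time is
\[
a\sum_x\qin(x)\big(h_0(x)-1/Q\big)^2+a\sum_xV_x\,\Gamma h_0(x).
\]
By the equality in (\ref{freevar}), this is $aQ\Var Z$. Together with (\ref{Z}), it proves (\ref{linear}).

\medskip\noindent{\bf Proof of part 1:}
Put $e_i^0=Y_i-g(a)=\bar F_i+\zeta_i$. Every product of these variables with distinct indices is centred, so its time average is $O_P(T^{-1/2})$. Also, $\hat A-a=O_P(T^{-1/2})$. Expanding (\ref{corr}) shows that $\tilde A$ satisfies (\ref{lin}) with
\[
W=\frac1N\Big[c_1\sum_{i=1}^Ne_i^0+\sum_{i=1}^{N-2}\big(c_2\,e^0_ie^0_{i+1}+c_3\,e^0_ie^0_{i+1}e^0_{i+2}\big)\Big],\qquad c_l=c_l(a).
\]

Let $W'$ be the sum of the monomials in $W$ that contain a noise factor. It has zero mean given $\eta$, so the semigroup contracts it in $L^2$ by the factor $e^{-t/t_0}$. Its summands are centred and have a finite range of dependence in $i$, so $\E(W')^2\le C/N$. Thus $\nn{W'}^2\le C/N$.

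Apart from end terms, $N(W-W')$ is the sum of
\[
\psi_i=c_1\bar F_i+c_2\bar F_i\bar F_{i+1}+c_3\bar F_i\bar F_{i+1}\bar F_{i+2}.
\]
By independence and the definition of the $c_l$,
\[
\E_{a'}\psi_i=\sum_{l=1}^3c_l\big(g(a')-g(a)\big)^l=a'-a+O\big((a'-a)^4\big).
\]
So Lemma~\ref{lem:red} applies with $\gamma_1=1$ and $\gamma_0=\gamma_2=\gamma_3=0$. By (\ref{neg}) and the first bound of Lemma~\ref{lem:high},
\[
\nn{W-N^{-1}\textstyle\sum_i\delta_i}\le CN^{-1/2}.
\]
With (\ref{linear}) and the triangle inequality, this gives $\cE(\tilde A)\le C/N$.

The term $c_1N^{-1}\sum_i\zeta_i$ is uncorrelated, at all time lags, with the rest of $W$ and with the arrivals. It contributes $c_1^2\sigma^2/N$, which gives the lower bound in (\ref{corrvar}).

\medskip\noindent{\bf Proof of part 2:}
Let $W$ be given by (\ref{Wls}), and define
\[
\kappa_N=\nn{N^{-1}\textstyle\sum_{i<N}\delta_i\delta_{i+1}} .
\]
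Apply Lemma~\ref{lem:red} to $\psi_i=\bar F_i/g'(a)$. Now $\gamma_0=0$, $\gamma_1=1$ and $\gamma_2=g''(a)/(2g'(a))$. The noise in $W$ has seminorm at most $CN^{-1/2}$. By (\ref{neg}) and both bounds of Lemma~\ref{lem:high},
\[
\nn{W-N^{-1}\textstyle\sum_i\delta_i-\gamma_2N^{-1}\sum_{i<N}\delta_i\delta_{i+1}}\le C\sqrt{\log(N+1)/N}.
\]
Equation (\ref{linear}) and the triangle inequality now give (\ref{curv}). \qed

\end{document}
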